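# Approximate K-Means for Sorted 1D Data: Tight Bounds on Prefix-Sum Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Once one-dimensional data is sorted and its prefix sums are stored, $k$-means heuristics can run in time logarithmic in the dataset size $n$, as shown by Hyun (2024). This paper determines how far that approach can be improved. Cost is measured by the number of probes to the sorted data and to the prefix sums of $x$ and $x^2$, with preprocessing excluded.

The main contributions, for $k\ge2$, are as follows. (1) For unweighted data and $0<\varepsilon\le1$, approximating the within-cluster sum of squares (WCSS) within a factor $1+\varepsilon$ takes
$$\Theta\!\left(\frac{k}{\varepsilon}\,\log\!\left(1+\sqrt{\varepsilon\log n}\right)\right)$$
probes, provided $k/\sqrt\varepsilon\le n^{1-\delta}$ for a fixed $\delta>0$. The algorithm is deterministic, and the lower bound allows randomization. (2) Standard $k$-means++ initialization on unweighted data can be sampled exactly with $O(k\log\log n)$ expected probes, which is optimal for $k\le n^{1-\delta}$. (3) When $n/k$ exceeds a constant, the exact optimum needs $\Omega(n)$ probes, and with unrestricted weights every approximation guarantee needs $\Omega(k\log(n/k))$ probes.

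**Keywords:** $k$-means clustering, $k$-means++ initialization, one-dimensional clustering, prefix sums, query lower bounds

## 1. Introduction

One-dimensional (1D) $k$-means clustering is a basic step in quantization. Some applications cluster many ranges of one sorted array, so the preprocessing is shared and the cost of each call matters. For this setting, Hyun [1] combines prefix sums with binary search. Greedy $k$-means++ with $l$ local trials then takes $O(l\cdot k^2\cdot\log n)$ time, a Lloyd iteration takes $O(k\cdot\log n)$, and a two-cluster Lloyd solution takes $O(\log n)$. The resulting clusterings need not be optimal.

This leaves two questions. Is the factor $\log n$ necessary? How close to the optimum can one get from the same tables? A *probe* will mean reading the tables at one index. Define
$$\Psi=\frac{k}{\varepsilon}\,\log\!\left(1+\sqrt{\varepsilon\log n}\right).$$
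Throughout, $2\le k\le n$, $n\geq 4$, and data is unweighted unless stated otherwise. Lower bounds are for sufficiently large $n$. They bound the expected number of probes, on a worst-case input, of any randomized algorithm that succeeds with probability at least $2/3$ on every input. The contributions are the following.

**Theorem 1 (The cost of a near-optimal clustering).** *Let $0<\varepsilon\le1$.*

- *(a) A deterministic algorithm finds a $(1+\varepsilon)$-approximate clustering with $O(\Psi)$ probes and $O(k\Psi)$ time.*
- *(b) For every $\delta>0$, if $k/\sqrt\varepsilon\le n^{1-\delta}$, then $\Omega_\delta(\Psi)$ probes are necessary.*

In the range of part (b), the bound takes these forms:

| Accuracy | Probes |
|---|---|
| constant $\varepsilon$ | $\Theta(k\log\log n)$ |
| $\varepsilon\ge 1/\log n$ | $\Theta\big((k/\varepsilon)\log(2\varepsilon\log n)\big)$ |
| $\varepsilon\le 1/\log n$ | $\Theta\big(k\sqrt{(\log n)/\varepsilon}\big)$ |

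For fixed $k$, a clustering within 1% of the global optimum therefore takes $\Theta(\log\log n)$ time. The $O(\log n)$ budget of [1] suffices for relative error $O(1/\log n)$, and no smaller order of error can be guaranteed with it.

**Theorem 2 (Exact $k$-means++ initialization).** *Standard $k$-means++ ($l=1$) can be sampled exactly with $O(k\log\log n)$ expected probes and $O(k\log k+k\log\log n)$ expected time.*

**Theorem 3 (Further limits).** *There is an absolute constant $C$ such that the following hold.*

- *(a) If $k\le n^{1-\delta}$, even a $2^{\sqrt{\log n}}$-approximation needs $\Omega_\delta(k\log\log n)$ probes. So does every implementation of $k$-means++, standard or greedy with $l=(\log n)^{O(1)}$.*
- *(b) If $k\le n/C$, an optimal clustering needs $\Omega(n)$ probes.*
- *(c) If $k\le n/C$ and arbitrary positive weights are allowed, every finite approximation factor needs $\Omega(k\log(n/k))$ probes.*

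The initialization in [1] supports weights. By part (c), its $O(\log n)$ cost for fixed $k$ and $l$ is optimal in that generality.

Section 2 gives the background, Section 3 the algorithms, and Section 4 the lower bounds.

## 2. Background

### 2.1 $k$-Means Clustering and Prefix Sums

The data consists of real numbers $x_1\le\dots\le x_n$. The WCSS of a set of centroids is the sum of squared distances from the points to their nearest centroids. The WCSS of a partition uses the mean of each part. Let $\mathrm{OPT}$ be the minimum with at most $k$ clusters; it is attained by a partition into index intervals. An $\alpha$-approximation has WCSS at most $\alpha\cdot\mathrm{OPT}$.

A probe at index $j$ returns
$$x_j,\qquad X^{(1)}[j]=\sum_{i\le j}x_i,\qquad X^{(2)}[j]=\sum_{i\le j}x_i^2 .$$
For weighted data, it returns $x_j$ and the prefix sums of $w_i$, $w_ix_i$ and $w_ix_i^2$. These are the tables of [1]. Two probes give the sum of any quadratic polynomial in $x_i$ over an index interval.

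Logarithms have base 2. Time bounds count exact arithmetic, square roots, rounding to an index and uniform random draws as unit operations. The lower bounds allow unlimited computation, and hold whether the output is centroids or interval boundaries.

### 2.2 $k$-Means++ Initialization

Standard $k$-means++ picks a uniformly random data point as its first centroid. It picks each later centroid with probability proportional to $D_i^2$, where $D_i$ is the distance from $x_i$ to the nearest chosen centroid. The greedy version draws $l$ candidates per step and keeps the best.

**Remark:** The expected WCSS is at most $8(\ln k+2)\,\mathrm{OPT}$ for the standard version [2], and $O(l^3\log^3k)\,\mathrm{OPT}$ for the greedy version [3].

### 2.3 Relevant Works

Wu [4] solves $k$-means exactly on $M$ sorted weighted points in $O(kM)$ time, a result we use as a subroutine. Grønlund et al. [5] review exact algorithms, and Chi and Lian [6] give a deterministic $O(n\log n)$ bound for all $k$. These methods read the whole input.

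Besides [1], the closest work is that of Guha, Koudas and Shim [7]. Their histogram algorithms give a $(1+\varepsilon)$-approximation in time polynomial in $k$, $1/\varepsilon$ and $\log n$ after prefix sums are computed. Oh and Ahn [8] study approximate range clustering in higher dimensions, using richer data structures and polylogarithmic dependence on $n$. We know of no earlier sublogarithmic bound, or matching lower bound, for approximate $k$-means from prefix sums.

Several of our ingredients have precedents:

- Choosing $O(k)$ centroids by $D^2$ weight gives a constant-factor approximation with constant probability [9]. Section 3.3 uses a deterministic 1D analogue.
- Refining a rough solution into consecutive blocks comes from coreset constructions [10].
- Rejection sampling has been used to accelerate $k$-means++ [11].
- Geometric grouping of ranks is standard for monotone distributions [12, 13].
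- Section 4.4 discretizes Student's $t_2$ distribution, for which every threshold is the midpoint of the means on its two sides [14].

## 3. Algorithms and Proof of Validity

### 3.1 Definitions and Key Observations

- An **arm** is an index interval together with an **anchor** value $c$, such that its points are all at least $c$ or all at most $c$. Its points are **ranked** from the far end, so their distances to $c$ satisfy $d_1\ge\dots\ge d_m$. Its **cost** is $\sum_r d_r^2$.
- **Class** $s\ge0$ of an arm consists of its ranks in $[2^s,2^{s+1})$. There are at most $1+\log n$ classes.
- A **gap** $[p,q]$ joins two consecutive indices that have been chosen as centroids. Inside it, $D_i=\min(x_i-x_p,\;x_q-x_i)$.
- The **mass** of a set of indices is its sum of $D_i^2$. The mass of a gap is denoted by $\varphi$.

The first observation replaces the binary search for a cluster boundary. The boundary is only needed to an accuracy that depends on $\varphi$, and prefix sums reach this accuracy quickly.

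**Lemma 1.** *For a gap $[p,q]$, $O(\log\log n)$ probes and time suffice to find $p\le u\le v<q$ such that $D_i=x_i-x_p$ on $(p,u]$, $D_i=x_q-x_i$ on $(v,q)$, and*
$$(v-u)(x_q-x_p)^2\le\varphi/4 .$$

*Proof.* If $x_p=x_q$, take $u=v=p$. Otherwise normalize so that $x_p=0$ and $x_q=1$. Let $t$ be the last index with $x_t\le1/2$. We maintain $u\le t\le v$, starting from $u=p$ and $v=q-1$.

Put $w=v-u$ and compute
$$E_1=\sum_{u<i\le v}x_i,\qquad E_2=\sum_{u<i\le v}x_i(1-x_i).$$
Rounding each $x_i$ to $0$ or $1$ turns $E_1$ into $v-t$. Also $D_i/2\le x_i(1-x_i)\le D_i$. Hence, using Cauchy–Schwarz,
$$|E_1-(v-t)|\le\sum_{u<i\le v}D_i\le2E_2,\qquad E_2\le\sqrt{w\varphi}.$$
Keep only those integers of $[u,v]$ that are within $2E_2$ of $v-E_1$. This retains $t$, and the new width is at most $4\sqrt{w\varphi}$.

Repeat this step $\lceil\log(2\log n)\rceil$ times. If $\varphi<1/(16n)$, the width is zero after one step. Otherwise $w/(16\varphi)$ starts at no more than $n^2$, and each step replaces it by at most its square root. In both cases we end with $w\le32\varphi$. Seven ordinary bisection steps then give $w\le\varphi/4$. ∎

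We represent the interior of a gap by two arms: $(p,u]$ anchored at $x_p$, and $(u,q)$ anchored at $x_q$. Only points of $(u,v]$ can have the wrong anchor. The total cost $\hat\varphi$ of these two arms therefore satisfies
$$\varphi\le\hat\varphi\le\tfrac54\varphi. \tag{1}$$

The second observation is that, within an arm, it suffices to search over classes.

**Lemma 2.** *Let an arm have cost $Y>0$.*

- *(a) In $O(\log\log n)$ probes and time, one can find a rank $r$ such that the ranks $\le r$ and the ranks $\ge r$ each contribute at least $Y/3$.*
- *(b) In $O(\log\log n)$ expected probes and time, one can sample a rank $r$ with probability $d_r^2/Y$.*

*Proof.* (a) Use binary search to find the least $s$ for which the first $r=\min(2^s,m)$ ranks contribute at least $Y/3$. If $s=0$, we are done. Otherwise the first $2^{s-1}$ ranks contribute less than $Y/3$. By monotonicity, the first $r$ ranks contribute less than $2Y/3$.

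(b) Choose a class with probability proportional to its cost $Y_s$, by binary search over classes. Draw uniform ranks $r$ from that class, accepting with probability $d_r^2/d_{2^s}^2$, until one is accepted. The expected number of draws is at most
$$\sum_{s:Y_s>0}\frac{Y_s}{Y}\cdot\frac{2^sd_{2^s}^2}{Y_s}\le2 .$$
The last inequality holds because, for $s\ge1$, the ranks in $(2^{s-1},2^s]$ contribute at least $2^{s-1}d_{2^s}^2$. ∎

### 3.2 Exact $k$-Means++ Initialization

**Steps for Initialization:** Choose the first index uniformly. Maintain two arms for each gap and one arm beyond each extreme centroid, and store their costs in a balanced tree. While more centroids are needed and the total cost is positive:

1. Choose an arm with probability proportional to its cost.
2. Sample a point $x_i$ from it by Lemma 2(b).
3. Accept it with probability $D_i^2/(x_i-c)^2$, where $c$ is the anchor. Otherwise return to step 1.
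4. Insert the new centroid, and apply Lemma 1 to the at most two new gaps.

**Proof of Theorem 2:** One trial accepts $x_i$ with probability proportional to $D_i^2$, so the distribution is exact. By (1), a trial succeeds with probability at least $4/5$. Each centroid thus uses $O(\log\log n)$ expected probes and time, plus $O(\log k)$ expected time for tree operations. ∎

### 3.3 The $(1+\varepsilon)$-Approximation Algorithm

#### 3.3.1 Algorithm Description

1. **Seeding:** Choose indices $1$ and $n$ as centroids. Repeat the following $6k$ times, stopping early if every $\hat\varphi$ is zero.
   - Take a gap with the largest $\hat\varphi$.
   - In the notation of Lemma 1, take whichever of $(p,u]$ and $(v,q)$ has more mass.
   - Add the index that Lemma 2(a) selects in this arm as a centroid.

   At the end, the unchosen points lie in $O(k)$ arms. Let $A$ be their total cost.

2. **Refinement:** Make each chosen index a block by itself. If $A=0$, make each arm a block. Otherwise put $\bar A=A/k$ and $\tau=\varepsilon'\bar A$, where $\varepsilon'$ is a sufficiently small constant multiple of $\varepsilon$. For a nonempty arm $R$ with $m$ points and cost $A_R$, define
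$$\sigma=\sqrt{(A_R+\bar A)/m},\qquad y_r=(d_r+\sigma)^2 .$$
Use Lemma 4 below to divide $R$ into consecutive blocks $B$ satisfying
$$\sum_{r\in B}\big(y_r-\min_B y\big)\le\tau. \tag{2}$$

3. **Exact solution on blocks:** Replace each block by its mean, weighted by its size, and apply [4]. This gives the best partition into at most $k$ intervals that splits no block.

#### 3.3.2 Proof of Validity

**Lemma 3.** $A=O(\mathrm{OPT})$.

*Proof.* Put $\theta=2\,\mathrm{OPT}/k$.

**Reference arms.** We first partition the data into at most $3k$ arms, each of cost at most $\theta$ and anchored at one of its own endpoints. These arms are used only in the analysis.

The cost of a cluster about a median is at most twice its cost about the mean. Splitting each optimal cluster at a median, and anchoring the halves at their inner ends, gives at most $2k$ arms of total cost at most $k\theta$. Walk outward along each arm. Whenever the next point would raise the cost above $\theta$, start a new arm anchored at that point. Each new start accounts for more than $\theta$ of the original cost, on disjoint sets of points. There are thus at most $k$ new starts.

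**Balanced steps.** Suppose a step inserts index $s$ into a gap $[p,q]$ of mass $\varphi$. The window $(u,v]$ has mass at most $\varphi/16$, so the selected arm has mass at least $15\varphi/32$. By Lemma 2(a), both $(p,s]$ and $[s,q)$ have mass at least $\varphi/7$. All masses here are measured before the insertion.

Call the step *heavy* if $\varphi>203\theta$. We show that fewer than $6k$ steps are heavy.

**Heavy steps of the first kind.** Suppose neither $[p,s]$ nor $[s,q]$ lies in a single reference arm. Then the number of gaps that contain a border between reference arms increases. This number never decreases and is less than $3k$, so there are fewer than $3k$ such steps.

**Heavy steps of the second kind.** Otherwise, by symmetry, assume that $[p,s]$ lies in a reference arm $R$ with anchor index $a$. If $a\le p$ or $a\ge q$, then $D_i\le|x_i-x_a|$ on $(p,s]$. This gives $\varphi/7\le\theta$, a contradiction. Since $a$ is an endpoint of $R$, we have $s\le a<q$, and $a$ is the right endpoint.

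Put $\lambda=\min(x_s-x_p,\;x_q-x_a)$. On $[s,a]$ we have $D_i\ge\lambda$, so $(a-s)\lambda^2\le\varphi$. On $(p,s]$ we have $D_i\le\lambda+(x_a-x_i)$, so
$$\varphi/7\le2(s-p)\lambda^2+2\theta .$$
It follows that $(s-p)\lambda^2\ge\varphi/28$, and hence $a-s\le28(s-p)$.

The points of $(p,s]$ also show that $(s-p)(x_a-x_s)^2\le\theta$. Consequently,
$$\sum_{i\in R}(x_i-x_s)^2\le\theta+(a-s)(x_a-x_s)^2\le29\theta .$$
From now on, $R$ has mass at most $29\theta$. Each side of a heavy step has mass above $29\theta$, so $R$ cannot play this role again. There are at most $3k$ steps of this kind.

**Conclusion.** If seeding stops early, then $A=0$. Otherwise some step is not heavy. By (1) and the choice of the largest $\hat\varphi$, each of the $O(k)$ gaps has mass $O(\theta)$ at that step. The total mass never increases, so (1) gives $A=O(k\theta)=O(\mathrm{OPT})$. ∎

**Rounding an Optimal Clustering:** If $A=0$, all blocks are constant and step 3 is exact. Assume $A>0$.

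Let $\mu_1<\mu_2<\cdots$ be optimal centroids. Put $\Delta_j=\mu_{j+1}-\mu_j$ and $z_j=(\mu_j+\mu_{j+1})/2$, so that the $j$-th boundary is at $z_j$. Move each boundary that splits a block to the end of that block farthest from its anchor. The boundaries remain in order. Since
$$(x-\mu_j)^2-(x-\mu_{j+1})^2=2\Delta_j(x-z_j),$$
telescoping shows that, with the centroids unchanged, the cost increases by a sum of separate losses. The loss of boundary $j$ is $2\Delta_j\sum|x_i-z_j|$, taken over the points it crosses.

Consider a moved boundary. Let $d$ be the distance from $z_j$ to the anchor of its arm. Each crossed point has $d_r\ge d$, and
$$y_r-\min_By\ \ge\ (d_r+\sigma)^2-(d+\sigma)^2\ \ge\ 2(d+\sigma)(d_r-d).$$
By (2), the loss is at most $\tau\Delta_j/(d+\sigma)$.

Let $P_j$ be the optimal cost of the points strictly between $\mu_j$ and $\mu_{j+1}$, so that $\sum_jP_j\le\mathrm{OPT}$. Suppose $\Delta_j>8(d+\sigma)$. At least $3m/4$ points of the arm lie within $2\sigma$ of its anchor, and hence within $\Delta_j/4$ of $z_j$. This gives $P_j\ge(3m/4)(\Delta_j/4)^2$. Since $m\sigma^2\ge\bar A$, we get $\Delta_j/\sigma\le5\sqrt{P_j/\bar A}$.

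In every case, then, the loss is at most $\tau\big(8+5\sqrt{P_j/\bar A}\big)$. By Cauchy–Schwarz and Lemma 3, the total loss is at most
$$\varepsilon'\left(8A+5\sqrt{A\cdot\mathrm{OPT}}\right)\le\varepsilon\cdot\mathrm{OPT}.$$
Step 3 therefore returns a $(1+\varepsilon)$-approximation.

#### 3.3.3 Complexity Analysis

Write $L=\log n$ and $\psi(T,L)=T\log(1+\sqrt{L/T})$, so that $\Psi=k\,\psi(1/\varepsilon,L)$. The function $\psi$ is nonnegative and homogeneous of degree one. It is concave because $\log(1+\sqrt{v})$ is concave. It is therefore superadditive and nondecreasing in both arguments.

**Lemma 4.** *Let $y_1\ge\dots\ge y_m\ge0$, where $m\le n$, and let $T=\sum_ry_r/\tau\ge1$. Blocks satisfying (2) can be found with $O(\psi(T,L))$ operations, including accesses to $y$ and its prefix sums.*

*Proof.* Start with one block, and recursively split every block that violates (2). A union of several classes is split by halving the number of classes. A block inside one class is split by halving the number of ranks. Each test takes $O(1)$ operations, so it suffices to count splits.

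**Between classes.** The blocks split at depth $h$ are disjoint and each has sum above $\tau$. There are at most $\min(2^h,T)$ of them. Summing over $h<\lceil\log(L+1)\rceil$ gives $O(T\log(1+L/T))=O(\psi(T,L))$.

**Within classes.** Let $b_s$ be the difference between the largest and smallest values in class $s$, and put $t_s=2^sb_s/\tau$. Then
$$\sum_st_s\le\frac1\tau\sum_{r<m}r(y_r-y_{r+1})\le T .$$
If $t_s\le1$, class $s$ is not split. Otherwise consider a block at depth $h$ within this class. It has at most $2^{s-h}$ ranks, so it is split only if its values span more than $\tau2^{h-s}$. There are at most $\min(2^h,t_s2^{-h})$ such blocks, and hence $O(\sqrt{t_s})$ splits in the class. Finally,
$$\sum_{s:t_s>1}\sqrt{t_s}\le\min\left(T,\sqrt{T(L+1)}\right)=O(\psi(T,L)).\qquad∎$$

**Proof of Theorem 1(a):** Seeding takes $O(k\log\log n)=O(k\,\psi(1,L))=O(\Psi)$ probes.

In the refinement, $y_r$ is quadratic in the data, so each of its prefix sums takes $O(1)$ probes. Each arm satisfies $\bar A\le\sum_ry_r\le4A_R+2\bar A$. The values of $T$ for the $O(k)$ arms are thus at least 1 and sum to $O(k/\varepsilon)$. By Lemma 4 and superadditivity, the refinement takes $O(\Psi)$ probes and produces $O(\Psi)$ blocks.

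Selecting gaps takes $O(k^2)$ time in total, and step 3 takes $O(k\Psi)$ time. ∎

## 4. Lower Bounds

The hard inputs hide one good cluster boundary among many slightly worse ones, without changing the prefix sums elsewhere. We first state the properties needed and then give two constructions.

### 4.1 Definitions and Key Observations

A **gadget** of size $N$ is a family of sequences $y_1\ge\dots\ge y_N$. A contiguous range of its positions is divided into $G$ **groups**, each consisting of $J$ consecutive intervals called **cells**. All other positions hold fixed values.

Each cell has three possible fillings: **idle**, **decoy** and **marked**. An instance selects one **active** cell in each group. One active cell is marked, the other active cells are decoys, and all remaining cells are idle.

A **cut** separates two consecutive distinct values. Its **gain** is the decrease in WCSS when the whole sequence is split there into two clusters. With $F(r)=y_1+\dots+y_r$, the gain of a cut after position $r$ is
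$$\frac{F(r)^2}{r}+\frac{(F(N)-F(r))^2}{N-r}-\frac{F(N)^2}{N}. \tag{3}$$

We require the following properties, with positive parameters $\gamma,\eta,\Lambda,U$.

- **(P1)** The three fillings of a cell have the same sum. The decoy and marked fillings have the same sum of squares. Its excess over the idle sum of squares is the same for all cells.
- **(P2)** Each cell has a fixed interval containing the values of all its fillings, and these intervals have disjoint interiors. A marked filling has at most three distinct values.
- **(P3)** In every instance, each cut that is not interior to the marked cell has gain at most $\gamma$. The largest gain lies in $[\gamma+\eta,\gamma+\Lambda\eta]$.
- **(P4)** In every instance, the optimal two-cluster WCSS is at most $U$.

**Gains Are Subadditive:** Splitting an interval into parts with sizes $m_1,m_2$ and means $\nu_1,\nu_2$ lowers the WCSS by
$$\frac{m_1m_2}{m_1+m_2}\,(\nu_1-\nu_2)^2.$$
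For sorted data, neither factor increases when points are removed from the outer ends of the interval. Inserting cuts one at a time therefore shows that a set of cuts lowers the WCSS by at most the sum of their gains.

### 4.2 From Gadgets to Probe Bounds

**Lemma 5.** *Let $k\le n-2$. Suppose that gadgets with the same parameters $G,J,\gamma,\eta,\Lambda,U$ exist for all sizes $N\ge n/k$. If $\varepsilon\ge0$ and $\varepsilon U\le\eta/2$, then a $(1+\varepsilon)$-approximation needs at least*
$$\frac{k\,G\log(2J)}{432\,\Lambda}-2k$$
*expected probes on some input.*

*Proof.* Let $K=\lfloor k/2\rfloor\geq k/3$. Set aside one isolated point if $k$ is odd. Divide the other points evenly among $K$ gadgets, each of which then has size at least $n/k$. Reflect the gadgets so that they increase. Place all these components so far apart that a $(1+\varepsilon)$-approximation cannot put points of two components in one cluster. Choose all active cells and all marked groups independently and uniformly.

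**A successful output locates many marked cells.** If the algorithm outputs boundaries, compute their centroids with at most $k$ extra probes. Consider the nearest-centroid partition, with ties going left. Its WCSS is at most that of the output.

On success, this partition separates the components, which leaves at most $K$ cuts inside gadgets. Suppose that it cuts the interiors of $f$ marked cells. By (P2), each marked cell has at most two interior cuts. By (P3) and subadditivity, the cuts inside gadgets lower the WCSS by at most $K\gamma+2\Lambda\eta f$. Using the best cut in every gadget lowers it by at least $K(\gamma+\eta)$. Since $\mathrm{OPT}\le KU$, success implies
$$K\eta-2\Lambda\eta f\le\varepsilon KU\le K\eta/2 ,$$
and so $f\ge K/(4\Lambda)$.

A cut is interior to a cell only if its centroid midpoint lies in that cell's value interval, taken without its upper endpoint. These half-open intervals are disjoint. For each midpoint, make one more probe in the cell that it identifies, if there is one.

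Call a cell *hit* if it is probed. With at most $2k$ extra probes in all, the algorithm now hits at least $\frac23\cdot\frac{K}{4\Lambda}=\frac{K}{6\Lambda}$ marked cells in expectation.

**What a probe reveals.** By (P1), each group has a fixed sum and a fixed sum of squares. A probe outside the cells thus has a fixed answer. A probe in a cell reveals at most whether the active cell of that group is earlier, later, or this cell. In the last case it may also reveal whether the cell is marked. We give the algorithm this information explicitly.

**Hitting an active cell.** Fix a group, and let $Q_g$ be the number of probes in it. Condition on the algorithm's coins and on all input choices except the position of this group's active cell. Whether the group is ever probed is then determined.

Until the active cell is hit, each probe in the group has two possible answers. The first $t$ probes in the group can therefore hit it for at most $2^t-1$ of its $J$ positions. Take $t=\lfloor\frac12\log J\rfloor$, so that $(2^t-1)/J\le1/(t+1)$. The probability of a hit is at most
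$$\frac{\Pr[Q_g\ge1]}{t+1}+\Pr[Q_g\ge t+1]\ \le\ \frac{2\,\mathbb E Q_g}{t+1}\ \le\ \frac{6\,\mathbb E Q_g}{\log(2J)} .$$

**Hitting the marked cell.** Fix a gadget, and let $h$ be the number of its active cells that are hit. Until the marked cell is hit, its group is uniform among the groups whose active cells have not been hit. Each of the first $\lfloor G/2\rfloor$ newly hit active cells is therefore marked with conditional probability at most $2/G$. The marked cell is hit with probability at most
$$2\,\mathbb Eh/G+\Pr[h>G/2]\le4\,\mathbb Eh/G .$$

Let $Q$ be the total number of probes, including the extra ones. Summing over groups and gadgets gives
$$\frac{K}{6\Lambda}\le\frac{24\,\mathbb EQ}{G\log(2J)},$$
which proves the lemma. ∎

### 4.3 The Sparse Gadget

This construction hides the scale at which a useful cut occurs. It uses the triples $(3,3,0)$ and $(4,1,1)$, which have equal sums and equal sums of squares.

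**Lemma 6.** *There are absolute constants $\rho_0,C_0$ with the following property. For all integers $G,J\ge1$, $\rho\ge\rho_0$ and $N\ge(5\rho)^{2GJ+2}$, there is a gadget with*
$$\gamma=16.5,\qquad\eta=1,\qquad\Lambda=2,\qquad U=18(G-1)+C_0GJ/\rho .$$

*Proof.* Put $B=5\rho$. For $s=1,\dots,GJ$, cell $s$ has $6\rho B^{2s}$ points. All points after the last cell are zero. In units of $B^{-s}$, the fillings of cell $s$ are:

- **Idle:** every value is $2/\rho$.
- **Decoy:** every value is $1/\rho$, except that the first three runs of $B^{2s}$ points are raised by $4,1,1$, respectively.
- **Marked:** as for the decoy, with increases $3,3,0$.

Each filling has sum $12B^s$. The sum of squares is $24/\rho$ for the idle filling and $18+18/\rho$ for the other two. This proves (P1).

The values of cell $s$ lie in $[B^{-s}/\rho,\;5B^{-s}]$, and $5B^{-s}=B^{-(s-1)}/\rho$. Hence every instance is sorted and (P2) holds.

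Every cut has $r\le N/2$, and $F(N)\le13B^{GJ}$. The last two terms of (3) are therefore $O(1/\rho^2)$. At the end of cell $s$ we have $F(r)\le13B^s$ and $r\ge6\rho B^{2s}$, so the gain there is $O(1/\rho)$.

The cells before $s$ contain $O(B^{2s}/\rho)$ points, with sum $O(B^s/\rho)$. Up to an error $O(1/\rho)$, the two cuts inside a decoy thus have gains $4^2/1=16$ and $6^2/3=12$. The cut inside the marked cell has gain $6^2/2=18$, with the same error. This proves (P3) when $\rho_0$ is large.

Finally, the WCSS at the marked cut is at most
$$\sum_iy_i^2-\frac{F(r)^2}{r}=18(G-1)+O(GJ/\rho),$$
which proves (P4). ∎

### 4.4 The Dense Gadget

This construction starts with data for which every cut has the same gain. An orthogonal transformation of three values then improves one cut.

**Lemma 7.** *There are absolute constants $H_0,\Lambda$ and $c_0\in(0,1]$ with the following property. For all integers $H\ge H_0$, $S\ge1$ and $N\ge6H2^S$, there is a gadget with*
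$$G=HS,\qquad J=1,\qquad\gamma=1,\qquad\eta=c_0/H^2,\qquad U=3S .$$

*Proof.* Define $f(r)=\sqrt{r(N-r)/N}$. Then
$$f'(r)=\frac{1-2r/N}{2f(r)},\qquad f''(r)=-\frac1{4f(r)^3},$$
and $r/2\le f(r)^2\le r$ for $r\le N/2$.

**The background.** For $s=0,\dots,S-1$, divide the positions $(3H2^s,\,6H2^s]$ into $H$ cells. Each cell consists of three runs of length $w=2^s$. The positions before all cells form one further run, as do the positions after them.

Give every point of a run $(r,r']$ the value $(f(r')-f(r))/(r'-r)$. This defines both the idle and the decoy fillings. The sequence is sorted because $f$ is concave.

We have $F=f$ at the ends of all runs. Since $F(N)=0$, formula (3) equals $(F(r)/f(r))^2$. Every cut of the background thus has gain exactly 1.

**The marked filling.** Consider a cell $(r_0,r_0+3w]$, and put $\kappa=-f''(r_0)$. Since $3w\le r_0/H$, we have $-f''=(1+O(1/H))\kappa$ throughout the cell. Let $b$ be the value of its middle run. The three run values are
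$$(b,b,b)+\frac{\kappa w}{7}\big((7,0,-7)+O(1/H)\big).$$
For the marked filling, multiply this vector by
$$\frac17\begin{pmatrix}6&3&-2\\3&-2&6\\-2&6&3\end{pmatrix}.$$
This matrix is orthogonal and fixes $(1,1,1)$. It preserves sums and sums of squares, which proves (P1). The new values are
$$(b,b,b)+\frac{\kappa w}{7}\big((8,-3,-5)+O(1/H)\big).$$
Take $[f'(r_0+3w),f'(r_0)]$ as the value interval of the cell. Its endpoints are $b\pm(3/2+O(1/H))\kappa w$. For large $H_0$, the new values are decreasing and lie in this interval. Hence every instance is sorted and (P2) holds.

**The gains.** Among the run ends, $F$ changes only at the two interior cuts of the marked cell. At the first, it increases by $(1+O(1/H))\kappa w^2/7$. Since $3Hw\le r\le6Hw$ there,
$$\frac{F(r)}{f(r)}-1=(1+O(1/H))\frac{w^2}{28f(r)^4}=\Theta(1/H^2).$$
At the second, $F$ decreases by a fraction $\Theta(1/H^2)$. This proves (P3).

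**The cost.** The first and last runs each contribute at most 1 to $\sum_iy_i^2$. Each of the $S$ ranges has the form $(r,2r]$, and its values lie in $[0,f'(r)]$. It contributes at most $rf'(r)^2\le1/2$. So $\sum_iy_i^2\le2+S/2\le3S$, which proves (P4). ∎

### 4.5 Proof of the Lower Bounds

In each application below, $G\log(2J)$ is large enough to absorb the term $-2k$ in Lemma 5.

**Proof of Theorem 3(a):** Put $\alpha=2^{\sqrt{\log n}}$. Use Lemma 6 with
$$G=1,\qquad J=\lfloor(\log n)^{1/4}\rfloor,\qquad\rho=\lceil2C_0\alpha J\rceil.$$
Then $\alpha U\le1/2$. The required gadget size is $2^{O((\log n)^{3/4})}\le n^\delta\le n/k$. Lemma 5 gives $\Omega(k\log\log n)$.

By Section 2.2 and Markov's inequality, both stated versions of $k$-means++ achieve a factor $(\log n)^{O(1)}\le\alpha$ with probability at least $2/3$. The bound therefore applies to them. ∎

**Proof of Theorem 3(b):** Use Lemma 7 with $S=1$ and $H=\lfloor n/(12k)\rfloor$. Lemma 5 with $\varepsilon=0$ gives $\Omega(kH)=\Omega(n)$. ∎

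**Proof of Theorem 3(c):** Given a factor $\alpha$, take the sparse gadget with $G=1$, $J=\lfloor(n/k-1)/4\rfloor$ and $\rho\ge\max(\rho_0,2C_0\alpha J)$. Store cell $s$ as four weighted points, with weights
$$B^{2s},\quad B^{2s},\quad B^{2s},\quad(6\rho-3)B^{2s}.$$
Fill the remaining entries of the gadget with zeros of total weight at least $B^{2J+2}$.

The weights do not depend on the instance, and all sums and gains are as in Lemma 6. The proof of Lemma 5 applies with weights in place of multiplicities. It gives $\Omega(k\log J)=\Omega(k\log(n/k))$. ∎

**Proof of Theorem 1(b):** Write $L=\log n$. The hypothesis gives $n/k\ge n^\delta/\sqrt\varepsilon$. Take $\rho_0$ to be an integer, and choose an absolute constant $C_1$ such that Lemma 6 has $U\le C_1G$ when $\rho=\rho_0J$. Let $C_\delta$ be sufficiently large in terms of $\delta$.

1. **Large $\varepsilon$:** Suppose $\varepsilon>1/(2C_1)$. Then $\Psi=O(k\log\log n)$, and Theorem 3(a) applies.

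2. **Intermediate $\varepsilon$:** Suppose $C_\delta/L\le\varepsilon\le1/(2C_1)$. Use Lemma 6 with
$$G=\left\lfloor\frac1{2C_1\varepsilon}\right\rfloor,\qquad J=\left\lfloor\sqrt{\varepsilon L}\right\rfloor,\qquad\rho=\rho_0J .$$
Then $\varepsilon U\le1/2$. Since $1/\varepsilon\le L/J^2$, the logarithm of the required gadget size is $O(L\log(2J)/J)$. This is at most $\delta L$ when $C_\delta$ is large. Lemma 5 gives $\Omega((k/\varepsilon)\log(2J))=\Omega(\Psi)$.

3. **Small $\varepsilon$:** Suppose $\varepsilon<C_\delta/L$. Use Lemma 7 with
$$S=\lfloor cL\rfloor,\qquad H=\left\lfloor\sqrt{\frac{c_0}{6\varepsilon S}}\right\rfloor .$$
Since $\varepsilon S\le cC_\delta$, a small enough constant $c\le\delta/2$ ensures $H\ge H_0$. We have $\varepsilon U\le\eta/2$, and the required gadget size is at most $6n^{\delta/2}/\sqrt\varepsilon\le n/k$. Lemma 5 gives $\Omega(kHS)=\Omega_\delta(k\sqrt{L/\varepsilon})=\Omega_\delta(\Psi)$. ∎

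### 4.6 Limitations

The lower bounds concern the tables of Section 2.1. They do not cover arbitrary preprocessing, which could store an optimal clustering outright. The weights in Theorem 3(c) are at least exponential in $n/k$.

Theorem 2 does not cover greedy initialization with $l>1$, which compares exact candidate costs. The output of Theorem 1(a) need not be a fixed point of Lloyd's algorithm. The constants are not optimized, and no practical speedup is claimed.

## 5. Conclusion

For unweighted sorted data and fixed $k$ and $\varepsilon$, prefix sums give a $(1+\varepsilon)$-approximate clustering in $O(\log\log n)$ time, and this is optimal. More generally, $\Theta(\Psi)$ probes are necessary and sufficient whenever $k/\sqrt\varepsilon\le n^{1-\delta}$. Standard $k$-means++ also admits an exact implementation with doubly logarithmic dependence on $n$. For fixed $k$, the logarithmic cost in [1] becomes necessary when weights are unrestricted, and the exact optimum requires a linear number of probes even for two clusters.
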